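# The Sharp Noise Exponent of Band-Limited Fault Estimation for a Class of Nonlinear Non-Minimum-Phase Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a fault with known frequency content can be estimated, without delay, in a class of nonlinear non-minimum-phase systems. The faults are bounded and have spectrum in a finite union of bands. The systems are discrete-time, have bounded state, and can be inverted off-line up to an error that decays backward in time, at rate $e^{-\lambda}$, from the last few fault samples. For noise of size $\delta$, every such system admits a finite-memory estimator with error $O(\delta^\alpha)$ for each $\alpha<\gamma$. Here $\gamma$ is the least out-of-band mass of a translated, periodized $\operatorname{sech}^2$ kernel. A bilinear system in the class shows that no estimator improves on $\gamma$. For stable linear time-invariant (LTI) systems without disturbances, the corresponding exponent comes from the Poisson kernel and is strictly larger. For the band $[-\theta_c,\theta_c]$ and $\lambda\to0$, the two exponents behave as $2e^{-\pi\theta_c/\lambda}$ and $(\lambda/\pi)\cot(\theta_c/2)$. The linear exponent is also fragile. Suppose that the band is low-pass, the LTI system has no zeros on the unit circle, and its slowest unstable zero is real and positive. Then known sensor nonlinearities, arbitrarily small in $C^\infty$, can reduce the exponent to at most $\gamma$.

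## 1. Introduction

A fault-tolerant controller needs the present value of a fault. When the channel from the fault to the measurement is non-minimum phase, some exponentially growing faults leave no trace in the output. No causal estimator can then recover arbitrary faults.

Dong, Pan, Pequito and Mohajerin Esfahani [1] address this obstruction through prior knowledge of the frequency bands that the fault occupies. They design filters for LTI systems and show by simulation that these filters succeed on a non-minimum-phase hydraulic turbine. They leave nonlinear systems as an open direction. A nonlinearity spreads a band-limited fault over all frequencies, so a design based on frequency responses does not carry over. This paper asks whether frequency content still removes the obstruction, and at what cost in noise.

**Estimation in non-minimum-phase systems:** Stable inversion handles nonlinear systems with hyperbolic zero dynamics, but it is noncausal [2]. Its finite-delay versions for LTI systems have errors that decay exponentially in the delay [3]. Restricted fault classes, such as steps and ramps [4] or signals of known period [5], permit unbiased reconstruction in LTI systems. For nonlinear systems, [6] uses a local polynomial fault model and bounds the error in terms of a high-order derivative of the fault. Moving horizon estimation with arbitrary unknown inputs is developed in [7] under strong detectability, which in the linear case excludes unstable zeros.

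**Limits for band-limited signals:** Band-limited sequences can be predicted from their past [8]. Dokuchaev [9] constructs predictors from exponential multipliers and bounds their noise amplification. For LTI systems, the price of an unstable zero is expressed by the Poisson integral [10, 11], which also underlies the power laws of analytic continuation [12]. These results rely on time invariance. We know of no earlier minimax rate for the nonlinear problem.

**Main contributions:** We find the optimal worst-case noise exponent for the nonlinear systems satisfying Assumption 2.2, with any number of faults and bands.

- **Estimation without delay.** For each $\alpha<\gamma$, an estimator with memory $O(\ln(1/\delta))$ has error $O(\delta^\alpha)$ (Theorem 3.3). The frequency content enters through one scalar linear filter, obtained by least squares (Theorem 3.2).

- **A matching converse.** For every band and decay rate, a bilinear system in the class has minimax error $\delta^{\gamma+o(1)}$ over all causal estimators (Theorem 4.1).

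- **Separation from the linear theory.** The exponent $\gamma$ is always strictly smaller than its Poisson counterpart. For low-pass faults and slow zeros it is exponentially smaller (Proposition 3.1).

- **Fragility of the linear limit.** For low-pass faults and a positive slowest unstable zero, the entire loss is caused already by suitable arbitrarily small smooth perturbations of a stable LTI system (Theorem 4.2 and Corollary 4.3).

Section 2 states the problems. Section 3 designs the estimator, and Section 4 gives the converse results. Section 5 contains the proofs, Section 6 evaluates the exponents, and Section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $j=\sqrt{-1}$, and $\mathfrak q$ is the forward shift. Convolution on $\mathbb R/2\pi\mathbb Z$ uses the measure $d\theta/2\pi$. The difference of a signal between two trajectories is marked by $\Delta$. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ independent of the noise level, the times and the trajectories. For a $C^1$ function $v$ on the circle, $\|v\|_W$ is the sum of the moduli of its Fourier coefficients. Cauchy–Schwarz and Parseval give

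$$\|v\|_W\lesssim \|v\|_\infty+\|v'\|_\infty. \tag{1}$$

## 2. Model Description and Problem Statement

Consider the known system

$$
\begin{aligned}
x(k+1)&=a\big(x(k),u(k),d(k),f(k),\omega(k)\big),\\
y(k)&=h\big(x(k),u(k),d(k),f(k),\omega(k)\big).
\end{aligned}\tag{2}
$$

The input $u$ and the output $y$ are measured. The state $x$, disturbance $d$, fault $f\in\mathbb R^{n_f}$ and noise $\omega\in\mathbb R^{n_\omega}$ are not. A *trajectory* on an integer interval is a solution of (2) on that interval such that the states lie in a given bounded set, $u$ and $d$ lie in given sets, and $\|f(k)\|\le1$.

**Assumption 2.1 (Frequency content).** The set $\Theta=-\Theta$ is a nonempty finite union of nondegenerate closed arcs of $\mathbb R/2\pi\mathbb Z$ and is not the whole circle. The true fault belongs to the class $\mathcal F(\Theta)$ of sequences on $\mathbb Z$ with $\sup_k\|f(k)\|\le1$ whose distributional Fourier transform is supported in $\Theta$.

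This class includes sums of sinusoids as well as finite-energy signals. The next assumption concerns the system alone and involves no frequency constraint.

**Assumption 2.2 (Off-line invertibility at rate $r$).** Let $r=e^{-\lambda}\in(0,1)$. There are $c_0>0$, $s\in(0,1)$ and an integer $m\ge0$ with the following property. Any two trajectories on $[k_0,k_1]$, with $k_1-k_0\ge m$ and the same $u$ and $y$, satisfy

$$\|\Delta f(k)\|\le c_0\big(\Omega+s^{k-k_0}+r^{k_1-k}F\big),\qquad k_0\le k\le k_1, \tag{3}$$

where $\Omega=\max_{k_0\le k\le k_1}\|\Delta\omega(k)\|$ and $F=\max_{0\le i\le m}\|\Delta f(k_1-i)\|$.

The three terms account for the noise, the stable zero dynamics and the unstable zero dynamics. Inequality (3) says nothing about the present fault $f(k_1)$. In the LTI case, $1/r$ bounds the moduli of the unstable zeros from below.

**Proposition 2.3 (Sufficient conditions).** *Assumption 2.2 holds in each of the following cases.*

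*(i) There are $s\in(0,1)$, $c_1>0$, a norm $|\cdot|$ and a symmetric, possibly indefinite, matrix $P$ such that any two one-step trajectories with the same $u$ and $y$ satisfy*

$$|\Delta x^+|\le s|\Delta x|+c_1(\|\Delta f\|+\|\Delta\omega\|), \tag{4}$$

$$(\Delta x^+)^\top P\Delta x^+-\mu^2\Delta x^\top P\Delta x+\|\Delta f\|^2\le c_1\|\Delta\omega\|^2,\qquad \mu\in\{s,1/r\}. \tag{5}$$

*(ii) The system has the form*

$$\begin{bmatrix}x^+\\y\end{bmatrix}=\begin{bmatrix}Ax+Bu+B_dd\\Cx+Du\end{bmatrix}+Gf+W\omega+g(x,u,f).$$

*With $H(z)=\begin{bmatrix}A-zI&B_d\\C&0\end{bmatrix}$, the matrix $[H(z)\ \ G]$ has full column rank for $1\le|z|\le1/r$. In addition, one of the following holds:*

- *$g=0$;*
- *some proper stable rational matrix $O$ satisfies $OH=[I\ \ 0]$, and $g$ has a sufficiently small Lipschitz constant in $(x,f)$, uniformly in $u$.*

*Proof.* See Section 5.1. ∎

Case (i) does not require a small nonlinearity. It combines contraction with a dominance inequality, in the spirit of [13], for the inverse system. Case (ii) with $g=0$ is the model of [1]. The matrix $O$ is an unknown-input observer [14], and it exists whenever $A$ is Schur stable and there is no disturbance.

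**Definition 2.4 (Minimax error).** Let

$$\mathcal E(\delta)=\inf_{\hat f}\ \sup\ \|\hat f(0)-f(0)\|.$$

The infimum is over all functions $\hat f(0)$ of $(u(k),y(k))_{k\le0}$. The supremum is over trajectories on $(-\infty,0]$ whose fault extends to a member of $\mathcal F(\Theta)$ and whose noise satisfies $\sup_k\|\omega(k)\|\le\delta$.

**Problem 1 (Estimator design).** *Under Assumptions 2.1 and 2.2, find a finite-memory estimator with error $O(\delta^\alpha)$ for $\alpha$ as large as possible.*

**Problem 2 (Fundamental limit).** *Determine the best exponent that holds throughout this class, and decide whether weakly nonlinear systems retain the exponent of their linear part.*

## 3. Fault Estimation: Noise Exponent and Estimator Design

### 3.1. The exponent

Define the two kernels

$$K_r(\theta)=\sum_{l\in\mathbb Z}\frac{l\lambda}{\sinh l\lambda}\,e^{jl\theta}=\frac{\pi^2}{2\lambda}\sum_{l\in\mathbb Z}\operatorname{sech}^2\frac{\pi(\theta+2\pi l)}{2\lambda},\qquad P_r(\theta)=\sum_{l\in\mathbb Z}r^{|l|}e^{jl\theta}, \tag{6}$$

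where $l\lambda/\sinh l\lambda$ is read as $1$ at $l=0$. The two expressions for $K_r$ agree by Poisson summation. Both kernels are positive and have mean one. Put $\kappa_r=K_r*1_\Theta$ and $\kappa_r^{\rm lin}=P_r*1_\Theta$, and define

$$\gamma(r)=1-\max_\theta\kappa_r(\theta),\qquad \gamma_{\rm lin}(r)=1-\max_\theta\kappa^{\rm lin}_r(\theta). \tag{7}$$

**Proposition 3.1 (Comparison of the exponents).** *The function $\gamma$ is continuous, and $0<\gamma(r)<\gamma_{\rm lin}(r)<1$. If $\Theta=[-\theta_c,\theta_c]$ with $0<\theta_c<\pi$, both maxima in (7) are attained at $\theta=0$, and*

$$\gamma(r)=\frac{2}{1+e^{\pi\theta_c/\lambda}}-\epsilon_0,\qquad \gamma_{\rm lin}(r)=\frac2\pi\arctan\Big(\tanh\frac\lambda2\,\cot\frac{\theta_c}2\Big), \tag{8}$$

*where $0\le\epsilon_0\le2e^{-\pi(2\pi-\theta_c)/\lambda}$.*

*Proof.* See Section 5.1. ∎

### 3.2. Filter design

Let $\zeta$ stand for the delay $\mathfrak q^{-1}$. For a single-output LTI system, the transfer function from the fault to its estimate should be close to one on $\Theta$, and it must vanish at the reciprocals of the unstable zeros. In a nonlinear system, the invisible fault is no longer a fixed exponential. We therefore ask for a filter that is small on the whole disk $|\zeta|\le r$.

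**Theorem 3.2 (Band-reproducing filter).** *Let $0<\alpha<\gamma(r)$. There is $\sigma>0$ such that, for every sufficiently small $\delta$, some real polynomial $T(\zeta)=\sum_{l=0}^nT_l\zeta^l$ with $n=O(\ln(1/\delta))$ satisfies*

$$\sup_k\|T(\mathfrak q^{-1})f(k)-f(k)\|\le\delta^\alpha\quad\text{for all }f\in\mathcal F(\Theta), \tag{9a}$$

$$\sum_l|T_l|\le\delta^{\alpha-1}, \tag{9b}$$

$$\sum_l|T_l|r^l\le\delta^\sigma. \tag{9c}$$

*Proof.* See Section 5.2. ∎

Conditions (9a) and (9b) play the roles of the restricted $\mathcal H_\infty$ bound and the noise bound in [1]. Condition (9c) accounts for the nonlinear zero dynamics. All three are convex in $T$. The proof shows that the following procedure satisfies them.

**Algorithm 1 (Construction of $T$).**

*Step 1.* Find a real even trigonometric polynomial $\psi(\theta)=\sum_l\psi_le^{jl\theta}$ satisfying the linear inequalities $\psi<1-\alpha-1_\Theta$ and $K_r*\psi>0$. This step does not depend on $\delta$.

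*Step 2.* Set $L=\ln(1/\delta)$ and

$$V(w)=\sum_{l\ge1}\frac{\psi_l}{\sinh l\lambda}w^l,\qquad p=\lfloor L\psi_0/\lambda\rfloor. \tag{10}$$

*Step 3.* Let $Q$ be the best approximation of the constant $1$, in $L^2(|w|=1)$, by $e^{LV(w)}$ times a polynomial of degree at most $p$.

*Step 4.* Let $T$ be the Taylor polynomial of $1-Q(\zeta/r)$, with degree a sufficiently large fixed multiple of $L$.

### 3.3. Estimator design

The filter is used in a moving horizon scheme [15]. Set $N=m+n+\lceil\ln\delta/\ln s\rceil$. At time $t$, call a trajectory on $[t-N,t]$ a *candidate* if it reproduces the measured $u$ and $y$. A candidate with fault $\hat f$ and noise $\hat\omega$ has cost

$$J=\delta^{\alpha-1}\max_{t-N\le k\le t}\|\hat\omega(k)\|+\max_{0\le i\le m}\big\|\big(1-T(\mathfrak q^{-1})\big)\hat f(t-i)\big\|. \tag{11}$$

The estimator selects a candidate whose cost is within $\delta^\alpha$ of the infimum and returns $\hat f(t)$.

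**Theorem 3.3 (Estimation without delay).** *Suppose Assumptions 2.1 and 2.2 hold, $0<\alpha<\gamma(r)$, and $\delta$ is sufficiently small. Let $\bar\omega$ be the largest norm of the true noise on $[t-N,t]$, and put $J_0=\delta^\alpha(1+\bar\omega/\delta)$. The true trajectory has cost at most $J_0$, and every candidate of cost $J$ satisfies*

$$\|\hat f(t)-f(t)\|\le2(1+c_0)(J+J_0). \tag{12}$$

*Consequently, the estimator has error at most $6(1+c_0)J_0$, and $\mathcal E(\delta)=O(\delta^\alpha)$.*

*Proof.* See Section 5.2. ∎

**Remark 3.4 (Stochastic noise and fault onset).** If the noise is centered and sub-Gaussian with parameter $\delta$, as in [1], a union bound gives

$$\bar\omega\le\delta\sqrt{2n_\omega\ln\big(2n_\omega(N+1)/\varepsilon\big)}$$

with probability at least $1-\varepsilon$. The exponent is therefore unchanged. Also, the fault only has to agree with a member of $\mathcal F(\Theta)$ on the window. The guarantee thus resumes $N$ steps after an abrupt onset.

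**Remark 3.5 (Computation).** Minimizing (11) is nonconvex in general. It is convex if (2) is affine in the unknown signals for given $u$ and the constraint sets are convex. In either case, (12) certifies any candidate found by a solver, whether or not it is optimal.

## 4. Fundamental Limits: Optimality and Fragility

The first converse result concerns the bilinear system

$$x(k+1)=f(k),\qquad y(k)=x(k)-u(k)f(k)+\omega(k),\qquad |x(k)|\le1. \tag{13}$$

Its input $u$ is arbitrary within a given set and is known to the estimator.

**Theorem 4.1 (Optimality of the exponent).** *Under Assumption 2.1, system (13) satisfies Assumption 2.2 and has*

$$\mathcal E(\delta)=\delta^{\gamma(r)+o(1)}\qquad(\delta\to0)$$

*in each of the following settings.*

*(i) All signals take values in $\mathbb C=\mathbb R^2$, and the input set is $\{|u|\le r\}$.*

*(ii) All signals are real scalars, $\Theta=[-\theta_c,\theta_c]$, and the input set is $[r-\vartheta,r]$ for any fixed $\vartheta\in(0,r)$.*

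*Proof.* See Section 5.3. ∎

Hence $\gamma(r)$ is the optimal exponent of the class. To show that the loss needs neither an external input nor a special linear part, consider

$$x^+=Ax+B_ff,\qquad y=Cx+D_ff+g(x,f)+\omega. \tag{14}$$

Here $A$ is Schur stable, and the state set contains the values of all bounded responses to faults with $\sup_k\|f(k)\|\le1$. Write $\mathcal E_g$ for the minimax error of (14), and set

$$S(z)=\begin{bmatrix}A-zI&B_f\\C&D_f\end{bmatrix}.$$

**Theorem 4.2 (Linear and weakly nonlinear systems).** *Suppose Assumption 2.1 holds. Suppose $S(z)$ has full column rank for $1\le|z|<1/r$ and loses rank at $z_0=r^{-1}e^{-j\theta_0}$.*

*(i) For $g=0$,*
$$\delta^{\,1-\kappa_r^{\rm lin}(\theta_0)+o(1)}\le\mathcal E_0(\delta)\le\delta^{\,\gamma_{\rm lin}(r)-o(1)}.$$

*(ii) There are compactly supported $C^\infty$ maps $g_i$, tending uniformly to zero together with each derivative, such that for every $i$*
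$$\mathcal E_{g_i}(\delta)\ge\delta^{\,1-\kappa_r(\theta_0)+o(1)}.$$

*(iii) For each $\alpha<\gamma(r)$, every $g$ with a sufficiently small Lipschitz constant has $\mathcal E_g(\delta)=O(\delta^\alpha)$.*

*Proof.* See Section 5.3. ∎

Part (i) is a form of the classical Poisson-integral limitation [10, 11] and is included for comparison. Combining the theorem with Proposition 3.1 gives the next result.

**Corollary 4.3 (Discontinuity of the exponent).** *In Theorem 4.2, let $\Theta=[-\theta_c,\theta_c]$ and $z_0=1/r$. Then $\mathcal E_0(\delta)=\delta^{\gamma_{\rm lin}(r)+o(1)}$. However, the upper and lower limits of $\ln\mathcal E_{g_i}(\delta)/\ln\delta$ as $\delta\to0$ are at most $\gamma(r)<\gamma_{\rm lin}(r)$, and both tend to $\gamma(r)$ as $i\to\infty$.*

This loss does not come from model uncertainty, since the estimator knows $g_i$ exactly.

**Remark 4.4 (Gaussian noise).** The lower bounds in Theorems 4.1 and 4.2 also hold for i.i.d. Gaussian noise of covariance $\delta^2I$. Every estimator then makes an error of the stated order with probability at least $1/4$, for some admissible input and fault. This follows from Lemma 5.3.

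## 5. Technical Proofs of Main Results

### 5.1. Proofs for the model and the kernels

**Proof of Proposition 2.3.** *(i)* Put $v(k)=\Delta x(k)^\top P\Delta x(k)$ and $X=\|\Delta x(k_1+1)\|$. Iterate (5) forward with $\mu=s$ and backward with $\mu=1/r$. Since the state set is bounded,

$$v(k)\lesssim\Omega^2+s^{2(k-k_0)},\qquad -v(k+1)\lesssim\Omega^2+r^{2(k_1-k)}X^2.$$

Inserting both bounds in (5) gives

$$\|\Delta f(k)\|\lesssim\Omega+s^{k-k_0}+r^{k_1-k}X. \tag{15}$$

Next iterate (4). Bound the last $m+1$ fault differences by $F$ and the earlier ones by (15). With a constant independent of $m$,

$$X\lesssim\Omega+s^{k_1-k_0}+\sum_{i=0}^{k_1-k_0}s^i\|\Delta f(k_1-i)\|\lesssim\Omega+(k_1-k_0+1)s^{k_1-k_0}+F+s^mX.$$

Fix $m$ large enough to absorb the last term. Substitution in (15) proves (3), with $\sqrt s$ in place of $s$.

*(ii)* Put $b=W\Delta\omega+\Delta g$. On $[k_0,k_1]$,

$$H(\mathfrak q)\begin{bmatrix}\Delta x\\\Delta d\end{bmatrix}+G\Delta f+b=0. \tag{16}$$

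As in the residual construction of [16], let $\mathcal N(z)$ be a minimal polynomial basis of the left kernel of $H(z)$, and let $m$ be its degree. Such a basis has full row rank at every $z$. Hence $\ker\mathcal N(z)=\operatorname{im}H(z)$ on the annulus $1\le|z|\le1/r$, and $Y=\mathcal NG$ has full column rank there.

By the Smith form, $Y$ has a rational left inverse $\sum_{l\in\mathbb Z}\Lambda_lz^{-l}$ without poles in this closed annulus. Thus $\|\Lambda_l\|\lesssim s_1^l$ and $\|\Lambda_{-l}\|\lesssim r_1^l$ for $l\ge0$, with $s_1<1$ and $r_1<r$. Choose $s\in(s_1,1)$, larger also than the moduli of the poles of $O$ if $g\ne0$. Define

$$\varpi(k)=\Omega+s^{k-k_0}+r^{k_1-k}F,\qquad |v|_\varpi=\sup_k\|v(k)\|/\varpi(k).$$

For $l\ge0$ we have $\varpi(k-l)\le s^{-l}\varpi(k)$ and $\varpi(k+l)\le r^{-l}\varpi(k)$. Convolution with $(\Lambda_l)$ is therefore bounded in this norm, uniformly over the trajectories.

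Extend $\Delta f$, $\Delta d$ and $b$ by zero outside $[k_0,k_1]$, and $\Delta x$ by zero outside $[k_0,k_1+1]$. By (16), $Y(\mathfrak q)\Delta f=-\mathcal N(\mathfrak q)b$ on $[k_0,k_1-m]$. The sequence $Y(\mathfrak q)\Delta f$ is $O(1)$ at the preceding $m$ times, is $O(F)$ at the following $m$ times, and vanishes elsewhere. Applying the left inverse gives

$$|\Delta f|_\varpi\lesssim1+|b|_\varpi. \tag{17}$$

If $g=0$, then $|b|_\varpi\lesssim1$ and (3) follows.

Otherwise, note that the extended signals satisfy (16) except for bounded terms at the times $k_0-1$ and $k_1+1$. Applying the causal filter $O$ gives $\|\Delta x(k)\|\lesssim\varpi(k)(1+|\Delta f|_\varpi+|b|_\varpi)$ for $k\le k_1$. If $g$ has Lipschitz constant $\vartheta$, this and (17) yield $|b|_\varpi\lesssim1+\vartheta(1+|b|_\varpi)$. For small $\vartheta$ we obtain $|b|_\varpi\lesssim1$, and (17) proves (3). ∎

**Proof of Proposition 3.1.** Continuity follows from (6). Positivity of the kernels puts both exponents in $(0,1)$. For $l\neq0$,

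$$r^{|l|}=\frac{l\lambda}{\sinh l\lambda}\int_0^1r^{2|l|\tau}\,d\tau.$$

Thus $\kappa_r^{\rm lin}$ is the convolution of $\kappa_r$ with the strictly positive probability density $\int_0^1P_{r^{2\tau}}\,d\tau$. The continuous function $\kappa_r$ is not constant, because no Fourier coefficient of $K_r$ vanishes. Hence $\max\kappa_r^{\rm lin}<\max\kappa_r$.

The kernel $P_r$ is even and decreases on $[0,\pi]$. So does $K_r$. Indeed, the Fourier series of the Jacobi function $\operatorname{sn}^2$ [17, §22.11] shows that

$$K_r(\theta)=1+4\lambda\sum_{l\ge1}\frac{lr^l}{1-r^{2l}}\cos l\theta$$

is a decreasing affine function of $\operatorname{sn}^2(\mathbf K\theta/\pi)$, with nome $r$ and quarter period $\mathbf K$. For a low-pass band, both maxima are therefore attained at zero.

Integrating $P_r$ gives the second formula in (8). With $\ell(\theta)=(1+e^{\pi\theta/\lambda})^{-1}$, integrating the $\operatorname{sech}^2$ series gives

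$$\gamma(r)=2\sum_{l\ge0}\big[\ell(2\pi l+\theta_c)-\ell(2\pi(l+1)-\theta_c)\big].$$

This is an alternating series with decreasing terms, which proves the first formula. ∎

### 5.2. Proofs for the estimator design

The next lemma is used for both the filter and the converse results.

**Lemma 5.1 (Exponential multiplier).** *Let $\psi$ be a real even trigonometric polynomial, let $L>0$, and define $V$ and $p$ by (10). Set*

$$\Phi(w)=w^pe^{L[V(w)-V(1/w)]},\qquad U(\tau,\theta)=\frac{\psi_0\tau}{\lambda}+2\sum_{l\ge1}\psi_l\frac{\sinh l\tau}{\sinh l\lambda}\cos l\theta.$$

*Then $\Phi$ is holomorphic on $\mathbb C\setminus\{0\}$, and*

$$\big|\ln|\Phi(e^{\tau+j\theta})|-LU(\tau,\theta)\big|\le|\tau|, \tag{18}$$

$$U(0,\cdot)=0,\qquad U(\lambda,\cdot)=\psi,\qquad \partial_\tau U(0,\cdot)=\lambda^{-1}K_r*\psi. \tag{19}$$

*In particular, $|\Phi|=1$ on the unit circle.*

*Proof.* For $w=e^{\tau+j\theta}$, we have $\operatorname{Re}(w^l-w^{-l})=2\sinh l\tau\cos l\theta$. Together with $|p-L\psi_0/\lambda|\le1$, this gives (18). The identities (19) follow term by term. ∎

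We also use the following approximation fact. An even lower semicontinuous step function $\psi^*$ is an $L^1$ limit of real even trigonometric polynomials $\psi$ with $\sup(\psi-\psi^*)<0$. To see this, approximate from below by continuous functions, subtract a small constant, and apply the Weierstrass theorem. Along such a sequence, the convolutions with $K_r$ and $P_r$ converge uniformly.

The next proof uses an angle estimate in the style of Helson and Szegő [18]. The condition $K_r*\psi>0$ corresponds to the gapless phase of Toeplitz problems with exponentially varying weights [19, 20]. No result from those works is needed.

**Proof of Theorem 3.2.** The function $\psi^*=1-\alpha-1_\Theta$ is lower semicontinuous, and $K_r*\psi^*\ge\gamma(r)-\alpha>0$. We can therefore choose $\psi$ and $\epsilon>0$ with

$$\psi\le1-\alpha-1_\Theta-3\epsilon,\qquad K_r*\psi>0. \tag{20}$$

Taking means gives $\psi_0>0$, so $p\ge0$. Let $L=\ln(1/\delta)$.

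*Step 1: the negative Laurent coefficients of $\Phi$ are small.* By (19) and (20), there are $\tau_0,\sigma>0$ such that $U(-\tau_0,\theta)\le-2\sigma$ for all $\theta$. Cauchy's estimate on $|w|=e^{-\tau_0}$ gives

$$\eta:=\sum_{l\ge1}|\Phi_{-l}|\lesssim e^{-2\sigma L}.$$

*Step 2: projection.* In $L^2(|w|=1)$ with normalized measure, let $\mathcal L_-$ and $\mathcal L_+$ be the closed spans of the strictly negative and strictly positive powers of $w$. Let $\mathcal M$ be the closure of $\mathcal L_-+\Phi\mathcal L_+$.

Take $v_\pm\in\mathcal L_\pm$. The part of $\Phi v_+$ with nonpositive indices involves only negative-index coefficients of $\Phi$, so its norm is at most $\eta\|v_+\|_2$. Also $\|\Phi v_+\|_2=\|v_+\|_2$. Therefore

$$|\langle1,v_-+\Phi v_+\rangle|\le\eta\|v_+\|_2,\qquad \|v_-+\Phi v_+\|_2\ge\sqrt{1-\eta^2}\,\|v_+\|_2.$$

The projection of $1$ onto $\mathcal M$ thus has norm at most $2\eta$ for large $L$. Its projection $Q$ onto $\mathcal M^\perp$ satisfies

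$$\|1-Q\|_2\le2\eta,\qquad\|Q\|_2\le1. \tag{21}$$

The coefficients of $Q$ are real, since $\mathcal M$ is invariant under conjugation of coefficients.

*Step 3: continuation of $Q$.* Membership in $\mathcal M^\perp$ means that $Q$ has no negative powers and $Q/\Phi$ has no positive powers. In the identity

$$e^{-LV(w)}Q(w)=w^pe^{-LV(1/w)}\,(Q/\Phi)(w),$$

the left side has no negative powers and the right side has none above $p$. Hence $Q$ is $e^{LV}$ times a polynomial of degree at most $p$. Conversely, all such products lie in $\mathcal M^\perp$. So $Q$ is entire, and it is the function in Algorithm 1.

The coefficients of $Q/\Phi$ have $\ell_2$ norm at most one. By Cauchy–Schwarz,

$$|Q(w)|\le(1-|w|^{-2})^{-1/2}|\Phi(w)|,\qquad|w|>1. \tag{22}$$

*Step 4: the frequency response.* Put $R(\zeta)=Q(\zeta/r)$. By (18), (19), (22) and continuity of $U$, we have $|R|\lesssim e^{L(\psi(\theta)+\epsilon)}$ on a disk of small fixed radius about $e^{j\theta}$, uniformly in $\theta$. Cauchy's estimate gives the same bound for $R'(e^{j\theta})$.

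Let $\chi$ be a smooth even function that equals one near $\Theta$ and is supported where $\psi<-\alpha-2\epsilon$. By (1) and (20),

$$\|R\|_W\lesssim e^{(1-\alpha-2\epsilon)L},\qquad\|\chi R\|_W\lesssim e^{-(\alpha+\epsilon)L}. \tag{23}$$

The multipliers $R$ and $\chi R$ act identically on $\mathcal F(\Theta)$. Hence $\sup_k\|R(\mathfrak q^{-1})f(k)\|\lesssim e^{-(\alpha+\epsilon)L}$ on this class.

*Step 5: truncation.* By (18) and (22), $|R|\lesssim e^{c_2L}$ on $|\zeta|=e$ for some $c_2>0$. For $n=\lceil(c_2+2)L\rceil$, the Taylor coefficients satisfy $\sum_{l>n}|R_l|\lesssim e^{-2L}$.

Let $T$ be the Taylor polynomial of $1-R$ of degree $n$. Step 4 gives (9a) and (9b) for large $L$. The numbers $T_lr^l$ are Taylor coefficients of $1-Q$, so (21) gives

$$\sum_l|T_l|r^l\le2\eta\sqrt{n+1}\le e^{-\sigma L}$$

for large $L$. This is (9c). ∎

**Proof of Theorem 3.3.** By (9a), the true trajectory has cost at most $J_0$. Compare it with a candidate of cost $J$, taking $[k_0,k_1]=[t-N,t]$ in (3). Then

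$$\delta^{\alpha-1}(\Omega+\delta)\le J+J_0,\qquad\big\|(1-T(\mathfrak q^{-1}))\Delta f(t-i)\big\|\le J+J_0\quad(0\le i\le m).$$

For these $i$, write

$$\Delta f(t-i)=(1-T(\mathfrak q^{-1}))\Delta f(t-i)+\sum_{l=0}^nT_l\,\Delta f(t-i-l).$$

By (3) and the choice of $N$, we have $\|\Delta f(t-i-l)\|\le c_0(\Omega+\delta+r^lF)$. Apply (9b) and (9c), and maximize over $i$:

$$F\le(1+c_0)(J+J_0)+c_0\delta^\sigma F.$$

Once $c_0\delta^\sigma\le1/2$, this proves (12). The selected candidate has $J\le2J_0$, which gives the remaining claims. ∎

### 5.3. Proofs of the fundamental limits

The converse rests on band-limited signals that imitate a growing exponential. They are allowed a small relative error in addition to a noise-sized additive error. The nonlinearity is then used to hide the relative error.

**Lemma 5.2 (Nearly exponential band-limited signals).** *Let $z_0=r^{-1}e^{-j\theta_0}$. For all large $L$, there are numbers $\beta_L\to1-\kappa_r(\theta_0)$ and complex sequences $\varphi_L$, bounded by one and with spectrum in $\Theta$, such that for $k\le0$*

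$$\varphi_L(k)=e^{-\beta_LL}z_0^k\big(1+\rho(k)\big)+\nu(k),\qquad|\rho(k)|\le e^{-\sqrt L},\quad\|\nu\|_{\ell_2}\le e^{-L}. \tag{24}$$

*The same statement holds with $\rho=0$ and $\beta_L\to1-\kappa^{\rm lin}_r(\theta_0)$.*

*Proof.* Fix $\beta\in(1-\kappa_r(\theta_0),1)$. By the approximation fact, choose $\psi$ and $\epsilon>0$ with

$$\psi\le\beta-1+1_{\operatorname{int}\Theta}-2\epsilon,\qquad(K_r*\psi)(\theta_0)>0.$$

Let $\Phi$ be given by Lemma 5.1. Put $\zeta_0=1/z_0$ and $M=\lceil\epsilon L/\lambda\rceil$, and define

$$\Psi(\zeta)=e^{-\beta L}\,\frac{\Phi(\zeta/r)}{\Phi(\zeta_0/r)}\Big(\frac{\zeta+\zeta_0}{2\zeta_0}\Big)^M\frac{\zeta}{\zeta-\zeta_0},\qquad\varphi_L(k)=\frac1{2\pi}\int_\Theta\Psi(e^{j\theta})e^{-jk\theta}\,d\theta.$$

On the unit circle, the $M$th power has modulus at most $r^{-M}\lesssim e^{\epsilon L}$. Hence $|\Psi(e^{j\theta})|\lesssim e^{L(\psi(\theta)-\beta+\epsilon)}$. For large $L$, this gives $|\Psi|\le1$ on $\Theta$ and $|\Psi|\le e^{-L}$ off $\Theta$. Thus $|\varphi_L|\le1$, and Parseval's identity gives

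$$\varphi_L(k)=\frac1{2\pi j}\oint_{|\zeta|=1}\Psi(\zeta)\zeta^{-k-1}d\zeta+\nu(k),\qquad\|\nu\|_{\ell_2}\le e^{-L}.$$

Choose a smooth function $\tau(\theta)\ge0$, compactly supported in $\{K_r*\psi>0\}$, with $\tau(\theta_0)>0$. If it is small enough, (19) gives $U(-\tau(\theta),\theta)\le0$ for all $\theta$. Move the contour to

$$\Gamma:\ \zeta=re^{-\tau(\theta)+j\theta},$$

which does not depend on $L$. The only pole crossed is $\zeta_0$, with residue $e^{-\beta L}z_0^k$.

On $\Gamma$, we have $|\Phi(\zeta/r)|\lesssim1$, and $|\zeta^{-k}|\le|z_0|^k$ for $k\le0$. Moreover, $\Gamma$ is a compact subset of $\{|\zeta|\le r\}\setminus\{\zeta_0\}$, so $|(\zeta+\zeta_0)/2\zeta_0|\le c_3<1$ there. The integral over $\Gamma$ is therefore $O(c_3^Me^{-\beta L}|z_0|^k)$, uniformly in $k\le0$. This proves (24) with $\beta_L=\beta$ for all large $L$. Letting $\beta$ decrease to $1-\kappa_r(\theta_0)$ sufficiently slowly with $L$ proves the first assertion.

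For the second assertion, fix $\beta\in(1-\kappa_r^{\rm lin}(\theta_0),1)$ and require $(P_r*\psi)(\theta_0)>0$ instead. Let $Z(\zeta)=\psi_0+2\sum_{l\ge1}\psi_l\zeta^l$. Then $\operatorname{Re}Z=\psi$ on the unit circle and $\operatorname{Re}Z(\zeta_0)>0$. Use

$$\Psi(\zeta)=e^{-\beta L}e^{L[Z(\zeta)-Z(\zeta_0)]}\frac{\zeta}{\zeta-\zeta_0}.$$

The same bounds hold on the unit circle. For $k\le0$, the only pole of $\Psi(\zeta)\zeta^{-k-1}$ in the unit disk is $\zeta_0$, so $\rho=0$. Conclude as before. ∎

**Lemma 5.3 (Two-point bound; see [21, Chapter 2]).** *Suppose the noise enters only additively in the output. Consider two noise-free trajectories on $(-\infty,0]$, with the same input and with faults in $\mathcal F(\Theta)$. If $\|\Delta y\|_{\ell_2}\le\delta$, then $\mathcal E(\delta)\ge\|\Delta f(0)\|/2$. Under i.i.d. Gaussian noise of covariance $\delta^2I$, every estimator errs by at least $\|\Delta f(0)\|/2$ with probability at least $1/4$ on one of the two trajectories.*

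*Proof.* Adding the admissible noise $\pm\Delta y$ to one trajectory makes the two records identical, which proves the first claim. In the Gaussian case, the Kullback–Leibler divergence between the output laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. ∎

**Proof of Theorem 4.1.** Equal outputs give $\Delta f(k-1)=u(k)\Delta f(k)-\Delta\omega(k)$ for $k_0<k\le k_1$. Hence

$$|\Delta f(k)|\le\frac{\Omega}{1-r}+r^{k_1-k}|\Delta f(k_1)|.$$

This is Assumption 2.2 with $m=0$, so Theorem 3.3 gives the upper bound.

For the lower bound in (i), fix $r'<r$. Apply Lemma 5.2 at radius $r'$, with $\theta_0$ maximizing $\kappa_{r'}$ and $L=\ln(2/\delta)$. For $k\le0$, put

$$v(k)=\varphi_L(k)-\nu(k),\qquad u(k)=\frac{v(k-1)}{v(k)}=z_0^{-1}\,\frac{1+\rho(k-1)}{1+\rho(k)}.$$

For large $L$, we have $|u(k)|\le r$. With this input, the faults $0$ and $\varphi_L$ produce the noise-free outputs $0$ and $\nu(k-1)-u(k)\nu(k)$. Their $\ell_2$ distance is at most $\delta$, while $|\varphi_L(0)|=\delta^{\gamma(r')+o(1)}$. Since $\Theta$ is symmetric, $\varphi_L$ is an admissible $\mathbb R^2$-valued fault. Apply Lemma 5.3 and let $r'\uparrow r$.

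For (ii), take $r'\in(r-\vartheta,r)$ and $\theta_0=0$, and replace $\varphi_L,\rho,\nu$ by their real parts. Then $u(k)$ is real and tends to $r'$ uniformly in $k$, so it is admissible for large $L$. The rest of the argument is unchanged. ∎

**Proof of Theorem 4.2.** *Step 1: a nearly invisible difference.* Let $\xi_0=(x_0,f_0)$ be a nonzero vector in $\ker S(z_0)$, chosen real if $z_0$ is real. Stability of $A$ implies $f_0\ne0$. Normalize so that $\|f_0\|=1/2$ and $\operatorname{Re}f_0\ne0$.

We also have $x_0\ne0$, since otherwise $\xi_0\in\ker S(z)$ for every $z$. In particular, $B_f\neq0$. If $z_0$ is not real, the relation $z_0x_0=Ax_0+B_ff_0$ shows that $\xi_0$ is not a complex multiple of a real vector. Its real and imaginary parts are then independent. In either case,

$$\|\operatorname{Re}(z_0^k\xi_0)\|\gtrsim|z_0|^k. \tag{25}$$

For large integers $L$, let $\Delta f=\operatorname{Re}(\varphi_Lf_0)$, and let $\Delta\xi=(\Delta x,\Delta f)$ include the bounded response of the state equation. A stable causal convolution preserves both $\ell_2$ bounds and bounds proportional to $|z_0|^k$. Therefore (24) gives $\Delta\xi(k)=v(k)+\tilde\nu(k)$ for $k\le0$, with

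$$v(k)=e^{-\beta_LL}\Big[\operatorname{Re}(z_0^k\xi_0)+O\big(e^{-\sqrt L}|z_0|^k\big)\Big],\qquad\|\tilde\nu\|_{\ell_2}\lesssim e^{-L}. \tag{26}$$

Moreover, $\|\Delta f(0)\|\gtrsim e^{-\beta_LL}$.

Write $\bar C=[C\ \ D_f]$, so that $\bar C\xi_0=0$. By (25) and (26), the matrices $M_{L,k}=-\bar Cv(k)v(k)^\top/\|v(k)\|^2$ satisfy

$$\|M_{L,k}\|\lesssim e^{-\sqrt L},\qquad(\bar C+M_{L,k})v(k)=0. \tag{27}$$

*Step 2: one static nonlinearity realizes these matrices.* Choose $\theta_1\in\Theta$ with $\theta_1/2\pi$ a quadratic irrational. Then $|e^{jl\theta_1}-1|\gtrsim1/|l|$ for integers $l\ne0$. Choose a real $f_1$ with $\|f_1\|=1/2$ and $B_ff_1\ne0$, and put

$$\xi_1=\big((e^{j\theta_1}I-A)^{-1}B_ff_1,\ f_1\big),\qquad \xi_{L,k}=L^{-1}\operatorname{Re}(e^{jk\theta_1}\xi_1).$$

For each $L$, the sequence $(\xi_{L,k})_k$ consists of a sinusoidal fault in $\mathcal F(\Theta)$ and its state response. As in Step 1, the real and imaginary parts of $\xi_1$ are independent. Hence the real-linear map $w\mapsto\operatorname{Re}(w\xi_1)$ is injective on $\mathbb C$.

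Consider the indices $(L,k)$ with $-L/\lambda\le k\le0$. The point $e^{jk\theta_1}/L$ is at distance $\gtrsim L^{-2}$ from every other such point. For equal $L$, this follows from the choice of $\theta_1$. For different $L$, it follows by comparing moduli. Thus, for a small constant $c_4>0$, the balls with centers $\xi_{L,k}$ and radii $\varrho_L=c_4L^{-2}$ are pairwise disjoint.

Let $\chi_0$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. For large $i$, define

$$g_i(\xi)=\sum_{L\ge i}\ \sum_{-L/\lambda\le k\le0}\chi_0\Big(\frac{\xi-\xi_{L,k}}{\varrho_L}\Big)M_{L,k}(\xi-\xi_{L,k}).$$

By (27), the derivatives of order $l$ of each term are $O(L^{2l}e^{-\sqrt L})$. The series therefore converges in every $C^l$ norm, and $g_i\to0$ in each of them. All supports lie in a fixed bounded set.

*Step 3: proof of (ii).* Fix $i$ and take $L\ge i$ large. Compare the trajectories $\xi_{L,k}$ and $\xi_{L,k}+\Delta\xi(k)$, whose faults both belong to $\mathcal F(\Theta)$.

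Since $\beta_L$ has a positive limit, (26) gives $\|\Delta\xi(k)\|\le\varrho_L/2$ for all $k\le0$. For $-L/\lambda\le k\le0$, (27) then yields

$$\Delta y(k)=(\bar C+M_{L,k})\Delta\xi(k)=(\bar C+M_{L,k})\tilde\nu(k).$$

For $k<-L/\lambda$, the Lipschitz continuity of $g_i$ gives $\|\Delta y(k)\|\lesssim|z_0|^k+\|\tilde\nu(k)\|$. Hence $\|\Delta y\|_{\ell_2}\le c_5e^{-L}$ for a constant $c_5$. Take $L=\lceil\ln(c_5/\delta)\rceil$ and apply Lemma 5.3.

*Step 4: proof of (i).* For the lower bound, repeat Step 1 with the second assertion of Lemma 5.2. The $O$-term in (26) is then absent, so $\Delta y=\bar C\tilde\nu$ when $g=0$. Lemma 5.3 applies as in Step 3.

For the upper bound, let $\mathcal G(\zeta)=\zeta C(I-\zeta A)^{-1}B_f+D_f$. It has full column rank for $r<|\zeta|\le1$. By the Smith form of its numerator, $\Lambda\mathcal G=bI$ for a real rational matrix $\Lambda$ without poles in $|\zeta|\le1$ and a real polynomial $b$ with all its zeros in $|\zeta|\le r$.

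Given $0<\alpha<\gamma_{\rm lin}(r)$, choose $\psi$ as in (20) with $P_r$ in place of $K_r$. Define $Z$ as in the proof of Lemma 5.2, and let $L=\ln(1/\delta)$. Then $\operatorname{Re}Z>0$ on a neighborhood of $|\zeta|\le r$. By Cauchy's estimates, the Hermite interpolant $b_L$ of $e^{-LZ}$ at the zeros of $b$ has coefficients bounded in $L$.

Thus $R=e^{LZ}b_L$ satisfies (23), and $(1-R)/b$ is entire with $\|(1-R)/b\|_W\lesssim\delta^{\alpha-1}$. Applied to $y$, the causal filter $(1-R)\Lambda/b$ returns $f-R(\mathfrak q^{-1})f$ plus a noise term of size $O(\delta^\alpha)$. Its total error is $O(\delta^\alpha)$.

*Step 5: proof of (iii).* By continuity, choose $r'\in(r,1)$ with $\alpha<\gamma(r')$. Proposition 2.3(ii) applies at rate $r'$, with $O(z)=[(A-zI)^{-1}\ \ 0]$. Theorem 3.3 gives the claim. ∎

## 6. Numerical Illustration

The turbine example of [1] has band edge $\theta_c=0.2$, a continuous-time zero at $7.65$, and sampling period $0.1$. Mapping this zero by the exponential function gives $\lambda=0.765$, an approximation to the rate of the discretized model. The table evaluates (8) for this value and for slower zeros. The entries are values of the formulas, not simulation results.

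| $\lambda$ | LTI exponent $\gamma_{\rm lin}$ | Nonlinear exponent $\gamma$ |
|---|---|---|
| 0.765 | 0.829 | 0.611 |
| 0.4 | 0.701 | 0.344 |
| 0.2 | 0.498 | 0.083 |
| 0.1 | 0.294 | 0.0037 |

Both columns are exact exponents of the scalar system (13). The LTI column applies when $u\equiv r$. The nonlinear column applies when $u$ may vary in $[r-\vartheta,r]$, however small $\vartheta>0$ is. At $\lambda=0.2$, each further digit of fault accuracy asymptotically costs about two digits of sensor accuracy in the first case and twelve in the second. The noise level at which the nonlinear regime sets in depends on $\vartheta$.

## 7. Conclusions

Frequency content permits fault estimation without delay in every nonlinear system satisfying Assumption 2.2. The optimal worst-case noise exponent is obtained from its linear counterpart by replacing the Poisson kernel with a $\operatorname{sech}^2$ kernel. For low-pass faults and a positive slowest unstable zero, arbitrarily weak smooth nonlinearities can force this replacement.

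Individual systems may have a better exponent than the class. Determining it for a given nonlinear system remains open, as does the size of the factor $\delta^{o(1)}$.
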